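# A Short Proof of Acceleration for Empirical Risk Minimization using Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Trimbach, Nguyen, and Uribe that Catalyst accelerates Local Polynomial Interpolation-based Gradient Descent (LPI-GD). The theorem gives oracle complexity $\tilde O(\sqrt\sigma\,m^d\log(1/\varepsilon))$, where $\sigma$ is the condition number and $m^d=O(\varepsilon^{-d/(2\eta)})$ is the grid size. Our proof uses no theory of inexact methods. The square root of a smooth nonnegative function is Lipschitz, so it suffices to analyze one error-free step and then add the distance to the computed step. This one observation handles the outer loop, the inner loop, and the warm start, and it gives a slightly sharper bound. It also proves the companion result for the fast gradient method, after two necessary corrections to that statement.

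## I. Introduction

Many learning and estimation tasks are posed as Empirical Risk Minimization (ERM). Given samples $x^{(1)},\dots,x^{(n)}\in[h',1-h']^d$, with $h'>0$, and a loss $f$, the problem is
$$
F^\star=\min_{\theta\in\mathbb R^p}\Big[F(\theta)\triangleq\frac1n\sum_{i=1}^n f(x^{(i)};\theta)\Big].
$$
*We count the evaluations of $\nabla_\theta f$, or oracle calls, needed to find $\hat\theta$ with $F(\hat\theta)-F^\star\le\varepsilon$.*

Gradient descent spends $n$ calls per step. Jadbabaie, Makur, and Shah [2] observed that a loss that is smooth in the data can instead be queried on a grid of $m^d$ points. Their method, LPI-GD, needs $\tilde O(\sigma m^d\log(1/\varepsilon))$ calls. Trimbach, Nguyen, and Uribe [1, Theorem 3] reduced the factor $\sigma$ to $\sqrt\sigma$ using Catalyst. More recently, Lee, Lu, and Makur [3] improved the dependence of the unaccelerated method on $d$ by changing the interpolant.

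The proof in [1] combines four imported results, listed in Table I. The central one is the convergence theorem for inexact Catalyst. It was first proved with estimate sequences [4]. The simplest proof we know is that of Lin, Mairal, and Harchaoui [5], extended by Kulunchakov and Mairal [6].

**Table I. The four ingredients of the theorem.**

| Ingredient | Earlier argument | This paper |
|---|---|---|
| Interpolation | Eigenvalue bound by orthogonal polynomials and matrix perturbation [2] | Projection and Lagrange's formula |
| Outer loop | Approximate descent inequality with a tuned free parameter [5], [6] | Exact step and Lemma 2 |
| Warm start | Separate estimate over three past iterates [6] | Lemma 2 |
| Inner loop | Convergence theorem for inexact gradient descent [2] | Exact step and Lemma 2 |

*Our main contribution* is a proof that needs none of these four results. Specifically:

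- We prove the interpolation bound for the original estimator of [2] in a few lines.
- We prove the Catalyst theorem of [1] at full strength, for the same algorithm, by a single induction.
- We apply the same argument to the fast gradient method and halve the exponent of $1/\varepsilon$ obtained for it in [1].

Section II sets up the problem and proves two lemmas. Sections III and IV treat Catalyst and Nesterov acceleration. Section V discusses the origin of the ideas, and Section VI concludes.

**Notation:** The norm $\|\cdot\|$ is Euclidean. A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. We write $\Delta=F(\theta_0)-F^\star$ and $\nu=d/(2\eta)$. Constants in $O(\cdot)$ never depend on $n$, $p$, $L$, $\mu$, $\theta_0$, or the accuracies.

## II. Preliminaries

### A. Assumptions

The assumptions are those of [1], [2], with $L$ written for their $L_1$.

1. **Smoothness in the parameter.** Each $f(x;\cdot)$ is $L$-smooth.
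2. **Smoothness in the data.** Each $g=\partial_{\theta_i}f(\cdot\,;\theta)$ is $(\eta,L_2)$-Hölder on $[0,1]^d$. That is, $g$ is $l=\lceil\eta\rceil-1$ times differentiable, and $|\nabla^sg(y)-\nabla^sg(y')|\le L_2\|y-y'\|_1^{\eta-l}$ for every multi-index with $|s|=l$.
3. **Strong convexity.** Each $f(x;\cdot)$ is $\mu$-strongly convex.

Set $\sigma=L/\mu$ and $a=\sigma^{-1/2}$. The algorithms below commute with translations of $\theta$. In their proofs we therefore take the minimizer to be $\theta^\star=0$, and we take $F^\star=0$. Then $F(\theta)\ge\frac\mu2\|\theta\|^2$.

### B. LPI-GD Algorithm

Fix a kernel $\mathcal K$ with values in $[b,c]\subset(0,\infty)$ on $[-1,1]$ and equal to zero elsewhere. Fix any $r\ge l+1$. For the grid $\mathcal G_m=\{1/m,\dots,1\}^d$ and the bandwidth $h=r/m$, define
$$
\|g\|_x^2=\sum_{y\in\mathcal G_m}g(y)^2\prod_{i=1}^d\mathcal K\Big(\frac{y_i-x_i}{h}\Big).
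$$
The interpolator of $g$ is $\hat\phi(x)=P(x)$, where $P$ minimizes $\|g-P\|_x$ over polynomials of degree at most $l$. The weight formulas in [1], [2] are the solution of this least-squares problem.

The estimate $\widehat{\nabla F}(\theta)$ interpolates each coordinate of $\nabla_\theta f(\cdot\,;\theta)$ and averages over the samples. It costs $m^d$ oracle calls.

> **Algorithm 1: LPI-GD [2].** Repeat $\theta\leftarrow\theta-\frac1L\widehat{\nabla F}(\theta)$.

**Lemma 1.** *Let $g$ be $(\eta,L_2)$-Hölder, $m\ge r/h'$, and $x\in[h',1-h']^d$. Then $P$ is unique, and*
$$
|\hat\phi(x)-g(x)|\le C_0m^{-\eta},\qquad C_0=2^{(l+1)d}\big((2r+1)c/b\big)^{d/2}L_2(dr)^\eta .
$$

*Proof.* In coordinate $i$, take the grid nodes $x_i+(\xi_i+j)/m$ for $0\le j\le l$, where $\xi_i=\lceil mx_i\rceil-mx_i\in[0,1)$. They lie in $[x_i,x_i+h]\subset(0,1]$. At $x_i$, the $j$th Lagrange polynomial of these nodes has modulus
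$$
\prod_{t\ne j}\frac{\xi_i+t}{|t-j|}\le\binom{l+1}{j+1}.
$$
Lagrange's formula in each coordinate therefore gives, for every polynomial $Q$ of degree at most $l$,
$$
|Q(x)|\le2^{(l+1)d}b^{-d/2}\|Q\|_x. \tag{1}
$$
It also shows that $\|Q\|_x=0$ forces $Q=0$, so $P$ is unique.

Let $P_0$ be the Taylor polynomial of $g$ of degree $l$ at $x$. By Taylor's theorem, $|g-P_0|\le L_2(dh)^\eta$ at the grid points of nonzero weight, and there are at most $(2r+1)^d$ of them. Since $Q=P-P_0$ is the orthogonal projection of $g-P_0$,
$$
\|Q\|_x\le\|g-P_0\|_x\le\big((2r+1)c\big)^{d/2}L_2(dh)^\eta .
$$
Now apply (1), noting that $Q(x)=\hat\phi(x)-g(x)$. ∎

By *interpolating with accuracy $\delta$* we mean taking the least $m\ge r/h'$ with $C_0m^{-\eta}\le\delta$. Then, for every $\theta$,
$$
\|\widehat{\nabla F}(\theta)-\nabla F(\theta)\|\le\sqrt p\,\delta,\qquad m^d=O(1+\delta^{-2\nu}). \tag{2}
$$

The following classical fact will account for all the optimization errors.

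**Lemma 2.** *If $V:\mathbb R^p\to[0,\infty)$ is $2\Lambda$-smooth, then $\sqrt V$ is $\sqrt\Lambda$-Lipschitz.*

*Proof.* For all $x$ and $v$,
$$
0\le V(x+v)\le V(x)+\langle\nabla V(x),v\rangle+\Lambda\|v\|^2 .
$$
Minimizing the right side over $v$ gives $\|\nabla V(x)\|\le2\sqrt{\Lambda V(x)}$. Hence the right side is at most $(\sqrt{V(x)}+\sqrt\Lambda\|v\|)^2$. ∎

## III. Catalyst Acceleration

As in [1], take $\kappa=L-\mu$ and the surrogates
$$
h_k(\theta)=F(\theta)+\frac\kappa2\|\theta-z_{k-1}\|^2 .
$$
They are $L$-strongly convex and $L_h$-smooth, where $L_h=2L-\mu\in[L,2L]$. For this $\kappa$, the coefficients in [1, Algorithm 2] are constant: $\alpha_k=a$ and $\beta_k=\frac{1-a}{1+a}$. Interpolation is linear and reproduces constants, so it leaves the gradient of the quadratic term unchanged. The method thus reads as follows.

> **Algorithm 2: Catalyst LPI-GD [1].** Set $z_0=\theta_0$. For $k=1,\dots,K$:
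>
> 1. Starting from $\theta_{k-1}$, take $T$ steps of LPI-GD on $h_k$ with accuracy $\delta_k$, namely $\theta\leftarrow\theta-\frac1{L_h}\big(\widehat{\nabla F}(\theta)+\kappa(\theta-z_{k-1})\big)$. Call the result $\theta_k$.
> 2. Set $z_k=\theta_k+\frac{1-a}{1+a}(\theta_k-\theta_{k-1})$.

**Theorem 3.** *Fix a constant $\gamma>0$ and let $0<\varepsilon<\Delta$. Set $\rho=1-\frac1{3\sqrt\sigma}$, $\varepsilon_k=\gamma\rho^k\Delta$, and*
$$
M=\max\{18\sigma,\,2/\gamma\},\qquad T=\lceil\log_2(36M)\rceil,\qquad\delta_k=\tfrac18\sqrt{L\varepsilon_k/p}.
$$
*Then, for every $k\ge1$,*
$$
h_k(\theta_k)-h_k^\star\le\varepsilon_k,\qquad F(\theta_k)-F^\star\le M\varepsilon_k .
$$
*Let $K$ be the first index with $M\varepsilon_K\le\varepsilon$. Then $L\varepsilon_K=\Theta(\mu\varepsilon)$, and Algorithm 2 reaches accuracy $\varepsilon$ with*
$$
O\Big(\sqrt\sigma\,\log(2\sigma)\Big[\log\frac{2\sigma\Delta}{\varepsilon}+\Big(\frac{p}{L\varepsilon_K}\Big)^{\nu}\Big]\Big) \tag{3}
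$$
*oracle calls.*

*Proof.* Put $\theta_{-1}=\theta_0$, so that the formula for $z_k$ also holds at $k=0$. Define
$$
u_k=(1-a)\theta_k,\qquad V_k(\theta)=F(\theta)+\frac L2\|\theta-u_{k-1}\|^2,\qquad R_k=\sqrt{V_k(\theta_k)}.
$$
By Lemma 2, **the functions $\sqrt{V_k}$, $\sqrt{h_k}$, and $\sqrt{h_k-h_k^\star}$ are all $\sqrt L$-Lipschitz.**

*Step 1: extrapolation.* The definition of $z_k$ gives
$$
z_k-u_k=\frac1{1+a}(\theta_k-u_{k-1})+\frac a{1+a}(a\theta_k).
$$
Recall that $\kappa=L(1-a^2)$ and $\mu=La^2$. Convexity of $\|\cdot\|^2$ and strong convexity of $F$ give, respectively,
$$
\frac\kappa2\|z_k-u_k\|^2\le(1-a)\Big(\frac L2\|\theta_k-u_{k-1}\|^2+\frac{a\mu}2\|\theta_k\|^2\Big),
$$
$$
F(u_k)\le(1-a)\Big(F(\theta_k)-\frac{a\mu}2\|\theta_k\|^2\Big).
$$
Adding these and using $1-a\le(1-a/3)^3$, we get
$$
h_{k+1}(u_k)\le\rho^3R_k^2. \tag{4}
$$
This holds regardless of how $\theta_k$ was computed.

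We now prove $R_k^2\le M\varepsilon_k$ by induction. First, $R_0^2=\Delta+\frac\mu2\|\theta_0\|^2\le2\Delta\le M\varepsilon_0$. Assume the claim for $k-1$.

*Step 2: inner loop.* Let $e_t$ be the value of $\sqrt{h_k-h_k^\star}$ after $t$ inner steps. We have $L\|\theta_{k-1}-u_{k-1}\|^2=\mu\|\theta_{k-1}\|^2\le2R_{k-1}^2$. The Lipschitz bound for $\sqrt{h_k}$, together with (4) and $\rho\ge2/3$, gives
$$
e_0\le\sqrt{h_k(\theta_{k-1})}\le(1+\sqrt2)R_{k-1}\le3\sqrt{M\varepsilon_k}.
$$
An exact gradient step lowers $h_k$ by at least $\|\nabla h_k\|^2/(2L_h)$, which is at least $\frac12(h_k-h_k^\star)$ by strong convexity. By (2), the computed step lands within $\sqrt p\,\delta_k/L$ of the exact one. Hence $e_{t+1}\le e_t/\sqrt2+\sqrt{\varepsilon_k}/8$, and
$$
e_T\le2^{-T/2}e_0+\tfrac12\sqrt{\varepsilon_k}\le\sqrt{\varepsilon_k}.
$$

*Step 3: outer loop.* Let $\bar\theta$ minimize $h_k$, so that $h_k(\theta)\ge h_k^\star+\frac L2\|\theta-\bar\theta\|^2$ and $h_k^\star\ge F(\bar\theta)$. Taking $\theta=u_{k-1}$ gives $V_k(\bar\theta)\le h_k(u_{k-1})$. Taking $\theta=\theta_k$ gives $L\|\theta_k-\bar\theta\|^2\le2\varepsilon_k$. The Lipschitz bound for $\sqrt{V_k}$ and (4) now yield
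$$
R_k\le\rho^{3/2}R_{k-1}+\sqrt{2\varepsilon_k}\le(\rho\sqrt M+\sqrt2)\sqrt{\varepsilon_k}\le\sqrt{M\varepsilon_k},
$$
because $(1-\rho)\sqrt M\ge\sqrt2$. This closes the induction, and $F(\theta_k)\le R_k^2\le M\varepsilon_k$.

*Step 4: counting.* Since $M\varepsilon_0>\varepsilon$, we have $\rho\varepsilon<M\varepsilon_K\le\varepsilon$ and $K\le1+3\sqrt\sigma\log(M\gamma\Delta/\varepsilon)$. By (2), the number of oracle calls is at most a constant times
$$
T\sum_{k=1}^K\Big[1+\Big(\frac p{L\varepsilon_k}\Big)^\nu\Big]\le T\Big[K+\frac1{1-\rho^\nu}\Big(\frac p{L\varepsilon_K}\Big)^\nu\Big].
$$
As $M=\Theta(\sigma)$ and $(1-\rho^\nu)^{-1}\le1+3\sqrt\sigma/\nu$, this proves (3). ∎

Theorem 3 contains [1, Theorem 3]. The bound stated there is
$$
O\Big(\sqrt\sigma\,\log\Big(\frac\Delta{\sigma\varepsilon}\Big)\,C\,\Big(\frac p{\varepsilon_K}+2L\sigma^2\Big)^\nu\log\Big(\sigma^2+\frac p{2L\varepsilon_K}\Big)\Big), \tag{5}
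$$
where $C$ may depend on $L,L_h,L_2,d,\eta$. As usual, we read each logarithmic factor as being at least $1$. Since
$$
\log\frac{2\sigma\Delta}\varepsilon\le\log\frac\Delta{\sigma\varepsilon}+\frac{(2\sigma^2)^\nu}{\nu},
$$
the bracket in (3) is $O\big(\log(\frac\Delta{\sigma\varepsilon})(\frac p{L\varepsilon_K}+2\sigma^2)^\nu\big)$. So (3) implies (5) with $C=L^{-\nu}$. As $\varepsilon\to0$, (3) is smaller by a factor of order $\log^2(1/\varepsilon)$.

**Remark 1.** In [1] the tolerances are specified only up to order. To meet any smaller tolerances $\varepsilon_k'\le\varepsilon_k$, compute $\delta_k$ from $\varepsilon_k'$ and add $\lceil\log_2(\varepsilon_k/\varepsilon_k')\rceil$ inner steps. Step 2 then gives $e_T^2\le\varepsilon_k'$, and Step 3 is unchanged. In particular, (3) holds for every tolerance sequence of order $\rho^k\Delta$.

## IV. Nesterov Acceleration

The second method in [1] is based on the fast gradient method of Devolder, Glineur, and Nesterov [7]. Starting from $A_{-1}=0$, define positive weights $\alpha_k$ by
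$$
A_k=A_{k-1}+\alpha_k,\qquad S_k=L+\mu A_k,\qquad L\alpha_k^2=A_kS_{k-1}. \tag{6}
$$
In particular, $A_0=1$. Remark 2 explains how these weights differ from those printed in [1].

> **Algorithm 3: Fast Gradient LPI-GD.** For $k=0,\dots,K-1$:
>
> 1. Compute $g_k=\widehat{\nabla F}(\theta_k)$ with accuracy $\delta$, and set $y_k=\theta_k-g_k/L$.
> 2. Let $z_k$ minimize $\frac L2\|\theta-\theta_0\|^2+\sum_{i=0}^k\alpha_i\big[\langle g_i,\theta\rangle+\frac\mu2\|\theta-\theta_i\|^2\big]$.
> 3. Set $\theta_{k+1}=(A_ky_k+\alpha_{k+1}z_k)/A_{k+1}$.

**Theorem 4.** *Let $\varepsilon>0$ and $D=\|\theta_0-\theta^\star\|$. If $\delta\le\frac18\sqrt{\mu\varepsilon/p}$ and $K\ge2\sqrt\sigma\log(LD^2/\varepsilon)$, then $F(\theta_K)-F^\star\le\varepsilon$.*

*Proof.* Put $y_{-1}=z_{-1}=\theta_0$ and $E_k=A_kF(y_k)+\frac{S_k}2\|z_k\|^2$. The optimality condition for $z_k$ gives
$$
S_kz_k=S_{k-1}z_{k-1}-\alpha_kg_k+\mu\alpha_k\theta_k. \tag{7}
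$$

*The exact step.* Hold the past iterates fixed, and suppose that $g_k=g\triangleq\nabla F(\theta_k)$. By (7), $z_k$ is a convex combination of $z_{k-1}-\alpha_kg/S_{k-1}$ and $\theta_k$. With (6), this gives
$$
\frac{S_k}2\|z_k\|^2\le\frac{S_{k-1}}2\|z_{k-1}\|^2-\alpha_k\langle g,z_{k-1}\rangle+\frac{A_k}{2L}\|g\|^2+\frac{\mu\alpha_k}2\|\theta_k\|^2 .
$$
Smoothness, convexity, and strong convexity give
$$
\begin{aligned}
A_kF(y_k)+\frac{A_k}{2L}\|g\|^2&\le A_kF(\theta_k)\\
&\le A_{k-1}\big(F(y_{k-1})+\langle g,\theta_k-y_{k-1}\rangle\big)+\alpha_k\Big(\langle g,\theta_k\rangle-\frac\mu2\|\theta_k\|^2\Big).
\end{aligned}
$$
Since $A_k\theta_k=A_{k-1}y_{k-1}+\alpha_kz_{k-1}$, the two displays add up to $E_k\le E_{k-1}$.

*The computed step.* As a function of $g_k$, the quantity $E_k$ is nonnegative and smooth with constant $A_k/L+\alpha_k^2/S_k\le2A_k/L$. Lemma 2 and (2) therefore give, for the actual iterates,
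$$
\sqrt{E_k}\le\sqrt{E_{k-1}}+\tfrac18a\sqrt{A_k\varepsilon}.
$$
By (6),
$$
\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{\alpha_{k+1}}{2\sqrt{A_{k+1}}}\ge\frac a2\sqrt{A_k}. \tag{8}
$$
Summing, we obtain $\sqrt{E_{K-1}}\le\sqrt{L/2}\,D+\frac14\sqrt\varepsilon\,(\sqrt{A_K}-1)$.

*The output.* Apply Lemma 2 to $F$ at the points $\theta_K$ and $A_{K-1}y_{K-1}/A_K$. With convexity and (6), this gives
$$
\sqrt{A_KF(\theta_K)}\le\sqrt{A_{K-1}F(y_{K-1})}+\sqrt{S_{K-1}/2}\,\|z_{K-1}\|\le\sqrt{2E_{K-1}}.
$$
Let $\lambda=A_K^{-1/2}$. By (8), $\lambda\le(1+a/2)^{-K}\le e^{-2aK/5}$. The condition on $K$ then gives $\sqrt LD\le\sqrt\varepsilon\,e^{aK/4}\le\sqrt\varepsilon\,\lambda^{-5/8}$. Since $\sqrt2/4\le3/8$,
$$
\sqrt{F(\theta_K)/\varepsilon}\le\lambda^{3/8}+\tfrac38(1-\lambda)\le1,
$$
where the last step uses concavity of $\lambda^{3/8}$. ∎

By (2), the largest admissible $\delta$ costs $O\big(1+(p/(\mu\varepsilon))^{d/(2\eta)}\big)$ calls per iteration. The corresponding exponent in [1] is $d/\eta$.

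**Remark 2.** Theorem 4 has the iteration count of [1, Theorem 5]. It differs from that statement in two ways, and both changes are needed.

*(i) The weights.* The recursion printed in [1] is $\alpha_0=L/(L-\mu)$ and $(L-\mu)\alpha_{k+1}=L+\mu A_k$, which says that $L\alpha_k=S_k$. By (7) and induction, it gives $z_k=y_k=\theta_{k+1}$, so the method is plain LPI-GD. For $f=\frac\mu2\theta^2$ and $L=100\mu$, the error after the stated number of steps is $0.99^{2K}\Delta$. This exceeds $\sqrt\varepsilon$ for small $\varepsilon$. We therefore use the fast gradient weights (6).

*(ii) The accuracy.* The condition $\delta\le\varepsilon/(2\sqrt p\,(1+\sigma))$ of [1] implies ours whenever $\varepsilon\le\mu(1+\sigma)^2/16$. It cannot suffice without some such restriction. Replacing $f(x;\theta)$ by $f(x;t\theta)$ and $\theta_0$ by $\theta_0/t$ multiplies the interpolation error on a given grid by $t$. It does not change $\sigma$, $LD^2$, or any value $F(\theta_k)$. Letting $t\to0$, one fixed grid would reach every accuracy. That is impossible, because adding to $f$ a term $\psi(x)\langle v,\theta\rangle$, with $\psi$ smooth and zero on the grid, can move the minimizer without changing any iterate.

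## V. Discussion

The individual tools are known.

- Step 1 of Theorem 3 and the exact step of Theorem 4 are the usual error-free computations behind acceleration [8], [9]. Our potential and comparison point in Theorem 3 are those of [5], [6], specialized to constant momentum.
- Lemma 2 is a form of Glaeser's inequality [10]. Deriving robustness from a regular Lyapunov function of the unperturbed system is standard in control [11, Ch. 9].
- Bounds that add square roots of errors appear in [12], where they come from a nonlinear recursion. Quadratic dependence on the gradient error is known for related accelerated methods [12], [13].
- Lemma 1 is the norming-set argument of approximation theory [14], [15]. Tensor Lagrange interpolation is also used in [3], where it replaces the estimator of [2].

The simplification lies in applying Lemma 2 to the potential and the surrogate themselves. We have not seen this in earlier analyses of Catalyst. Those analyses allow nonsmooth objectives, for which Lemma 2 is unavailable, so they carry the errors through the descent inequality. In the present setting $F$ is smooth, and no error ever enters that inequality. There are no cross terms to absorb and no free parameter to tune. Inequality (4) also supplies the warm start, with initial gap $O(\sigma\varepsilon_k)$ in place of the $O(\sigma^2\varepsilon_k)$ used in [1], [6].

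## VI. Conclusions and Future Work

We proved the $\sqrt\sigma$ oracle complexity of Catalyst LPI-GD from a projection estimate, one error-free inequality, and the Lipschitz continuity of a square root. The same reasoning covers the corrected fast gradient variant. Both proofs use the interpolator only through (2), so they apply to any gradient estimator with that guarantee. A natural next question is whether a comparably short argument exists when the objective includes a nonsmooth regularizer.
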